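# Boundary Kernels That Preserve Log-Concavity: A Classification of Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convex supports on which a log-concave density estimate can be smoothed by a symmetric, normalized, injective kernel without losing log-concavity. In dimension two or more, they are exactly the whole space, the ellipsoids, and the elliptic paraboloids. Rectangles, simplices, orthants, and half-spaces admit no such kernel at any bandwidth. The result concerns a single kernel, and assumes no smoothness, semigroup structure, or limiting regime. On each admissible support we give a kernel in closed form. On an ellipsoid it has second-order bias up to the boundary, and yields a boundary-corrected smoothed log-concave maximum likelihood estimator. We also treat arbitrary nonnegative kernels on bounded convex supports other than ellipsoids. There, a log-concavity-preserving kernel with small integrated bias has a width of at most the order of that bias. Hence, when the true density is positive and continuously differentiable, such smoothing changes the interior error of a consistent log-concave estimator only by a deterministic bias and a remainder of smaller order than the kernel's integrated bias.

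## 1 Introduction

A density estimate that is both smooth and shape constrained can be built in two orders, a distinction studied for monotone regression by Mammen (1991). One may smooth first and then enforce the constraint, as in the quadratic programming approach of Du, Parmeter, and Racine (2022). Alternatively, one may compute a constrained maximum likelihood estimator (MLE) and then smooth it, as Dümbgen and Rufibach (2009) and Chen and Samworth (2013) do for log-concave densities. The second route needs no further optimization, because Gaussian convolution preserves log-concavity (Prékopa 1973).

Convolution, however, moves mass across the boundary of the support. In the simulations of Du, Parmeter, and Racine (2022) with 800 exponential or uniform observations, the mean squared error of the smoothed MLE is more than twenty times that of their boundary-corrected estimator. They leave open whether the likelihood approach can be boundary corrected without destroying log-concavity. Separately, they suggest developing kernels for a ball in place of a hypercube. We show that the answer to the first question depends on precisely this choice of support.

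In one dimension, a convex support is a line, an interval, or a half-line, and each carries a symmetric, normalized, injective kernel that preserves log-concavity. Multivariate practice takes products of these supports. Our main result is that the correct multivariate counterparts are instead the whole space, the *ellipsoid*, and the *paraboloid*, and that no other convex set carries such a kernel. On bounded supports we also show that giving up symmetry and normalization does not help. Unless the support is an ellipsoid, a nonnegative log-concavity-preserving kernel of small width $h$ has bias of order at least $h$, rather than $h^2$.

The study of shape-preserving kernels goes back at least to Ibragimov (1956), who characterizes the convolutions that preserve unimodality. Brascamp and Lieb (1976) show that heat flow with an absorbing boundary preserves log-concavity on every convex domain, but this flow loses mass. The closest earlier results concern differential operators. Kolesnikov (2001) proves that the only smooth diffusions on $\mathbb R^d$ that preserve log-concavity are of Ornstein–Uhlenbeck type, and Ishige, Salani, and Takatsu (2022) give conditions for Dirichlet flows with variable coefficients. In one dimension, preservation by Bernstein-type operators is known (Goodman 1989; Badía and Sangüesa 2014), and we claim no novelty for existence in that case. Our construction uses the transfer between balls and spheres familiar from approximation theory (Xu 1999). Related kernels are used for unconstrained density estimation by Hall, Watson, and Cabrera (1987) and Cleanthous et al. (2020).

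Our problem differs from the diffusion problem because a single kernel has no generator to analyze. We replace the generator by an exact structure theorem. Apart from a finite-rank exception, a normalized kernel with exponential moments that preserves log-concavity must map single-index functions to single-index functions, in almost every direction. Symmetry then determines the geometry of the support.

The paper is organized as follows. Section 2 sets out the framework and the proposed kernels. Section 3 states the results, and Section 4 concludes. All proofs are in the Technical Appendix.

## 2 Log-Concavity-Preserving Kernel Smoothing

Let $\Omega\subset\mathbb R^d$ be a nonempty open convex set. A *kernel* is a measurable function $K:\Omega\times\Omega\to[0,\infty)$ such that each $K(x,\cdot)$ is integrable. It defines the smoother
$$Tf(x)=\int_\Omega K(x,y)f(y)\,dy .$$
Given a random sample $X_1,\dots,X_n$ from $f$, the kernel estimator $\tilde f(x)=n^{-1}\sum_iK(x,X_i)$ has mean $Tf$. Given a log-concave estimator $\hat f$, its smoothed version is $T\hat f$.

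We call $K$ *preserving* if $Tf$ is log-concave on $\Omega$ for every bounded log-concave function $f$. Our classification concerns kernels with the following properties.

**Assumption A1.**

i) $\int_\Omega K(x,y)\,dy=1$ for every $x\in\Omega$.

ii) $K(x,y)=K(y,x)$ for all $x,y\in\Omega$.

iii) If $\varphi\in C_c^\infty(\Omega)$ and $T\varphi=0$ almost everywhere, then $\varphi=0$.

Assumption A1 i) says that constants are reproduced, which is the least one asks of a boundary correction. Together with ii), it ensures that $\tilde f$ and $T\hat f$ are proper densities on $\Omega$. Assumption A1 iii) excludes kernels such as $K=1/|\Omega|$, which are preserving only because they discard the data. Assumption A1 and the preserving property are invariant under affine changes of coordinates.

### 2.1 Kernel Functions for Ellipsoids and Paraboloids

Write $\bar x=(x_1,\dots,x_{d-1})$. An *ellipsoid* is an invertible affine image of $\mathcal B=\{|x|<1\}$, and a *paraboloid* is an invertible affine image of $\mathcal P=\{x_d>|\bar x|^2\}$. For $d=1$, these are intervals and half-lines.

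Let $I_0$ be the modified Bessel function and $h>0$ a bandwidth. On $\mathcal P$, put $\rho(x)=x_d-|\bar x|^2$ and
$$K_h(x,y)=\frac{\pi}{(2\pi h^2)^{(d+1)/2}}\exp\Big\{-\frac{|\bar x-\bar y|^2+\rho(x)+\rho(y)}{2h^2}\Big\}\,I_0\Big(\frac{\sqrt{\rho(x)\rho(y)}}{h^2}\Big).\tag{2.1}$$
On $\mathcal B$, put $\rho(x)=1-|x|^2$ and
$$K_h(x,y)=c_h\exp\Big\{-\frac{|x-y|^2+\rho(x)+\rho(y)}{2h^2}\Big\}\,I_0\Big(\frac{\sqrt{\rho(x)\rho(y)}}{h^2}\Big),\tag{2.2}$$
where $c_h^{-1}=\int_{\mathcal B}e^{-(1-y_1)/h^2}dy$. Each is a Gaussian kernel multiplied by a boundary factor. Both are smooth up to the boundary, because $I_0(\sqrt s)$ is an entire function of $s$.

### 2.2 A Measure of Bias

For bounded $\Omega$ and any kernel, let $\mu(x)=\int(y-x)K(x,y)\,dy$, and define the *integrated bias*
$$\delta(K)=\int_\Omega\Big\{|T1(x)-1|+|\mu(x)|+\int_\Omega|y-x|^2K(x,y)\,dy\Big\}dx .$$
Up to constants, $\delta(K)$ is the largest value of $\|Tf-f\|_1$ over the unit ball of $C^2(\overline\Omega)$. One direction is Taylor's formula, and the other follows by testing on quadratic polynomials. Uncorrected convolution has $\delta\asymp h$, and the purpose of a second-order boundary correction is to achieve $\delta\asymp h^2$.

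## 3 Theoretical Properties of Preserving Kernels

We give four results. The first establishes the properties of the proposed kernels, and the second describes normalized preserving kernels. The third is the classification of supports. The fourth removes Assumption A1 on bounded supports.

### 3.1 Existence of Preserving Boundary Kernels

**Theorem 1** (Existence). *Let $d\ge1$.*

*i) For every $h>0$, the kernels (2.1) and (2.2) are preserving and satisfy Assumption A1.*

*ii) Consider (2.2) with $h\le1$, and let $f\in C^2(\overline{\mathcal B})$ be a density. For every density $\hat f$ on $\mathcal B$ and every $1\le p\le\infty$,*
$$\|T\hat f-f\|_p\le\|\hat f-f\|_p+C_d\,h^2\|f\|_{C^2}.$$
*Moreover, $E\|\tilde f-f\|_2^2=O\{h^4+(nh^d)^{-1}\}$.*

Thus, on an ellipsoid, the smoothed MLE $T\hat f$ is a smooth, proper, log-concave density with the correct support. It retains any $L^p$ rate $\epsilon_n$ of the MLE for bandwidths as large as $\sqrt{\epsilon_n}$.

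### 3.2 Structure of a Single Preserving Kernel

Under Assumption A1 i), let $Y_x$ be a random vector with density $K(x,\cdot)$, mean $m(x)$, and covariance matrix $\Sigma(x)$.

**Theorem 2** (Structure). *Let $K$ be preserving and satisfy Assumption A1 i). Suppose that $Ee^{\epsilon|Y_{x_0}|}<\infty$ for some $x_0\in\Omega$ and $\epsilon>0$.*

*i) The mean is affine, say $m(x)=Bx+b$, and $v^\top\Sigma(x)v$ is concave in $x$ for every $v$. If $\varphi$ is convex and bounded below, and $T\varphi$ is finite, then $T\varphi$ is convex.*

*ii) If $d\ge2$, then at least one of the following holds:*

- *(a) the law of $Y_x$ is an affine function of $x$;*
- *(b) for every $v$ with $B^\top v\ne0$, the law of $v\cdot Y_x$ depends on $x$ only through $v\cdot Bx$.*

In case (a), $T$ has rank at most $d+1$. Part i) already shows that the truncated Gaussian kernel of Du, Parmeter, and Racine (2022) is not preserving on an interval or a half-line at any bandwidth. Indeed, the mean of a truncated normal distribution is not affine in its location parameter.

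### 3.3 Classification of Supports

**Theorem 3** (Classification). *Let $d\ge2$. A nonempty open convex set $\Omega\subset\mathbb R^d$ carries a preserving kernel satisfying Assumption A1 if and only if it is $\mathbb R^d$, an ellipsoid, or a paraboloid.*

No regularity of $K$ or $\partial\Omega$ is assumed, and the kernel may be arbitrarily wide. For example, the product of two univariate kernels (2.2) satisfies Assumption A1 on the square. It therefore fails to preserve log-concavity for every pair of bandwidths, although each factor is preserving.

### 3.4 Kernels Without Symmetry or Normalization

**Theorem 4** (Arbitrary kernels). *Let $d\ge2$, and let $\Omega$ be bounded and not an ellipsoid.*

*i) There are constants $\delta_0,C>0$, depending only on $\Omega$, such that every preserving kernel with $\delta(K)\le\delta_0$ satisfies*
$$\sup_{x\in\Omega}\int_\Omega\exp\Big\{\frac{|y-x|}{C\,\delta(K)}\Big\}K(x,y)\,dy\le C .$$

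*ii) Let $K_n$ be preserving kernels with $\delta_n=\delta(K_n)\to0$. Let $f$ be a positive, continuously differentiable, log-concave density on $\Omega$. Let $\hat f_n$ be random log-concave densities on $\Omega$ with $\|\hat f_n-f\|_1\to0$ in probability. Then, uniformly on compact subsets of $\Omega$,*
$$T_n\hat f_n-f=(\hat f_n-f)+(T_nf-f)+o_p(\delta_n).$$

Suppose that $\delta_n$ is no larger in order than the error of $\hat f_n$. Part ii) then says that, to first order, smoothing adds a bias and removes no noise.

Both parts fail on the ball, where (2.2) has width of order $h$ and $\delta(K_h)=O(h^2)$. For part ii), take a truncated normal $f$ and the error $\epsilon h^2\chi(x)\sin(x_1/h)$, where $\chi$ is a smooth even cutoff equal to one near the origin. The perturbed density is log-concave for small $\epsilon$. At the peaks of this error nearest the origin, smoothing multiplies it by $e^{-1/2}+o(1)$.

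## 4 Conclusion

A log-concave estimate can be smoothed by a symmetric, normalized, injective, shape-preserving kernel on exactly three types of convex support, and each has a closed-form kernel. On a rectangle of dimension at least two, no nonnegative kernel family combines second-order bias with preservation of log-concavity. This gives a structural reason for enforcing the constraint by a nonlinear step after smoothing, as Du, Parmeter, and Racine (2022) do.

Several questions remain. We have not described all preserving kernels on the three admissible supports. The constant in Theorem 4 comes from a compactness argument, and it would be useful to relate it to the distance from $\Omega$ to the nearest ellipsoid. Bandwidth selection and finite-sample comparisons for (2.1) and (2.2) are also left open.

## 5 Technical Appendix

Throughout, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Omega)$, and $c,C$ are positive constants that may change between occurrences.

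### 5.1 Proof of Theorem 1

*Step 1: a preserving semigroup on the ball.* For an integer $k\ge d+1$, let
$$L_k=\Delta-\sum_{i,j}x_ix_j\partial_i\partial_j-k\,x\cdot\nabla .$$
This is the Laplacian of the unit sphere $S^k$ acting on functions of the first $d$ coordinates. Lifting to the sphere shows that, if $g\in C^2(\overline{\mathcal B})$ attains its maximum at $x\in\overline{\mathcal B}$, then
$$L_kg(x)\le0,\qquad(I-xx^\top)\nabla g(x)=0.\tag{5.1}$$
Direct differentiation gives $\partial_iL_k=(L_{k+2}-k)\partial_i$.

Let $P_t=\exp(tL_{d+1})$, the transition operator of the first $d$ coordinates of Brownian motion on $S^{d+1}$. Let $f$ be a polynomial with $f>0$ and $\nabla^2\log f$ negative definite on $\overline{\mathcal B}$. Because $L_{d+1}$ does not raise degrees and $P_tf\ge\min f$, the function $u=\log P_tf$ is smooth on $[0,\infty)\times\overline{\mathcal B}$.

Put $p=\nabla u$, $q=x\cdot p$, and $H=\nabla^2u$. Then $\partial_tu=L_{d+1}u+|p|^2-q^2$. For a unit vector $e$, differentiating twice shows that $z=e^\top He$ satisfies
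$$\partial_tz=L_{d+5}z+2p^\top(I-xx^\top)\nabla z+2|He|^2-2(\partial_eq)^2-(2d+4+4q)z.\tag{5.2}$$

We use a maximum principle in the manner of Hamilton (1982). Fix $t_1$, and choose $M>2\|H\|+|2d+4+4q|$ on $[0,t_1]\times\overline{\mathcal B}$. Suppose that $e^{-Mt}z$ has a positive maximum over $(t,x,e)$. At that point, $t>0$, $He=ze$, and $\partial_tz\ge Mz$. But (5.1) and (5.2) give
$$\partial_tz\le(2z-2d-4-4q)z<Mz .$$
Hence $P_tf$ is log-concave.

The same holds for every positive log-concave $f$ on $\mathbb R^d$. Indeed, $f$ is a uniform limit on $\overline{\mathcal B}$ of polynomials of the above kind: mollify $\log f$, subtract $\epsilon|x|^2$, exponentiate, and approximate in $C^2$.

*Step 2: the paraboloid.* Consider the sphere $\{(\xi,s)\in\mathbb R^{d+1}\times\mathbb R:|\xi|^2+s^2=2Rs\}$. The map $(\xi,s)\mapsto(\xi_1,\dots,\xi_{d-1},2Rs)$ sends it onto the closed ellipsoid $\{|\bar x|^2+x_d^2/(4R^2)\le x_d\}$. By Step 1, the image of spherical Brownian motion preserves log-concavity there.

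As $R\to\infty$, the interiors of these ellipsoids increase to $\mathcal P$. The $\xi$-component converges in law to Brownian motion in $\mathbb R^{d+1}$, and $2Rs-|\xi|^2\to0$ in probability. Write $\Pi(\xi)=(\xi_1,\dots,\xi_{d-1},|\xi|^2)$, and let $Z$ be standard normal in $\mathbb R^{d+1}$. It follows that, for bounded positive log-concave $f$ on $\mathbb R^d$,
$$x\mapsto Ef\{\Pi(\xi+hZ)\},\qquad\Pi(\xi)=x,$$
is log-concave on $\mathcal P$. Polar coordinates in the last two components of $\xi+hZ$ show that this operator has kernel (2.1).

A general bounded log-concave $f$, extended by zero, is the bounded almost everywhere limit of its Gaussian convolutions. These are log-concave by Prékopa's theorem, so (2.1) is preserving. It is symmetric and normalized, and it is injective because Gaussian convolution is.

*Step 3: the ball.* Apply Step 2 in dimension $d+1$ to
$$\epsilon^{-1}f(y_1,\dots,y_d)\,1\{1\le y_{d+1}\le1+\epsilon\},$$
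where $f$ is bounded and log-concave on $\mathcal B$. Let $\epsilon\to0$, and restrict the result to $x_{d+1}=1$. This shows that (2.2) is preserving.

The uniform law on $S^{d+1}$ projects to the uniform law on $\mathcal B$. Let $\xi\in S^{d+1}$ project to $x$, and let $\eta\in S^{d+1}$ have density proportional to $\exp(\xi\cdot\eta/h^2)$. The projection of $\eta$ then has density (2.2), which proves normalization. The eigenvalues of this spherical convolution are positive multiples of the Bessel values $I_{j+d/2}(h^{-2})$, $j\ge0$, which proves injectivity.

*Step 4: risk bounds.* We have $c_h\asymp h^{-(d+1)}$ and
$$\alpha:=E(1-\xi\cdot\eta)=c_h\int_{\mathcal B}(1-y_1)e^{-(1-y_1)/h^2}dy=O(h^2).$$
By rotational symmetry, $E\eta=(1-\alpha)\xi$. Thus $|m(x)-x|\le\alpha$ and $E|Y_x-x|^2\le2\alpha$, so $\|Tf-f\|_\infty\le Ch^2\|f\|_{C^2}$. Since $T$ is a contraction on every $L^p$, the first bound follows.

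The inequality $e^{-s}I_0(s)\le C\min(1,s^{-1/2})$ gives $K_h(x,y)\le Ch^{-d}\rho(x)^{-1/2}$; consider separately $\rho(y)\ge\rho(x)/4$ and $\rho(y)<\rho(x)/4$. Hence $\iint K_h^2=O(h^{-d})$, and the integrated variance of $\tilde f$ is $O\{(nh^d)^{-1}\}$. ∎

### 5.2 Proof of Theorem 2

**Lemma 1.** *Let $F(s,t)$ be convex on an open convex subset of $\mathbb R^k\times\mathbb R$, and affine in $s$ for each $t$. Then $F(s,t)=G(t)+\beta\cdot s$ for a constant vector $\beta$.*

*Proof.* Local mollification retains both hypotheses. For smooth $F$, the Hessian is positive semidefinite and its $s$-block vanishes, so its mixed block also vanishes. Hence $\nabla_sF$ is constant, and this passes to the limit. ∎

*Part i).* Put $\Lambda(x,\theta)=\log Ee^{\theta\cdot Y_x}$. It is the increasing limit, as $M\to\infty$, of the finite concave functions $\log T\min(e^{\theta\cdot y},M)$. For $|\theta|<\epsilon$, it is finite at $x_0$. It is then finite at every $x$, because $x_0$ is interior to a segment in $\Omega$ that starts at $x$.

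Thus $\Lambda$ is concave in $x$, convex in $\theta$, and jointly continuous. A finite concave function has an affine majorant. Therefore *every moment of $Y_x$ is bounded on bounded subsets of $\Omega$*.

The function $v\cdot m=\lim_{s\downarrow0}s^{-1}\Lambda(\cdot,sv)$ is concave for both $v$ and $-v$, so $m$ is affine. Next,
$$v^\top\Sigma v=\lim_{s\downarrow0}2s^{-2}\{\Lambda(\cdot,sv)-s\,v\cdot m\}$$
is concave. Finally, $T\varphi=\lim_{s\downarrow0}-s^{-1}\log Te^{-s\varphi}$ is convex.

*Part ii).* Fix $v$, and call the nonempty sets $\{x\in\Omega:v\cdot Bx=\tau\}$ its *slices*. On a slice, $E(v\cdot Y_x)^2$ equals $v^\top\Sigma(x)v$ plus a constant. By part i), it is both concave and convex there, and hence affine.

For $g\in C_c^\infty(\mathbb R)$, both functions $C(v\cdot y)^2\pm g(v\cdot y)$ are convex when $C$ is large. It follows that $Eg(v\cdot Y_x)$ is affine on slices. So the law of $v\cdot Y_x$ is affine on slices.

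Consequently, $F_\theta=e^{\Lambda(\cdot,\theta)}$ is convex, log-concave, and affine on the slices of $\theta$. We claim that it is either affine on $\Omega$ or constant on each slice. If $B^\top\theta=0$, the only slice is $\Omega$, and the claim holds. Otherwise, Lemma 1 gives $F_\theta=G(t)+\beta\cdot s$, in coordinates where $t$ labels the slices.

Suppose that $\beta\ne0$. At any point $(s_0,t_0)$, take a subgradient $\gamma$ of $G$ at $t_0$. Along the line through this point with direction $(-\gamma\beta/|\beta|^2,1)$, the function $F_\theta$ has an interior minimum. Being positive and log-concave, it is constant on that line. Hence $G$ is affine near every $t_0$, which proves the claim.

Suppose that $F_\theta$ is affine for all $\theta$ in some open set. Analyticity in $\theta$ extends this to all $|\theta|<\epsilon$, and uniqueness of moment generating functions gives (a). Otherwise, $F_\theta$ is constant on slices for a dense set of $\theta$. By continuity, this holds whenever $B^\top\theta\ne0$, which gives (b). ∎

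### 5.3 Proof of Theorem 3

**Lemma 2.** *Let $d\ge2$, and let $a$ be a continuous symmetric matrix function on $\Omega$. Suppose that, for every $v$, the value $v^\top a(x)v$ depends on $x$ only through $v\cdot x$. Then there are a symmetric matrix $A$, a vector $w$, and a scalar $\kappa$ such that*
$$a(x)=A+wx^\top+xw^\top-\kappa\,xx^\top.\tag{5.3}$$

*Proof.* The family (5.3) is finite dimensional, so by local mollification we may take $a$ to be smooth. The quadratic forms $Q_i(v)=v^\top(\partial_ia)v$ satisfy $v_jQ_i=v_iQ_j$. Hence $Q_i(v)=2v_i\,\beta(x)\cdot v$ for some vector field $\beta$.

Symmetry of the Hessian of $v^\top av$ now makes $\nabla(\beta\cdot v)$ parallel to $v$ for every $v$. Thus the Jacobian of $\beta$ is $-\kappa(x)I$. For $i\ne j$, we have $\partial_j\kappa=-\partial_i\partial_j\beta_i=0$. So $\beta=w-\kappa x$ with $\kappa$ constant, and integration gives (5.3). ∎

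Sufficiency in Theorem 3 follows from Theorem 1 and, on $\mathbb R^d$, from Gaussian convolution. For necessity, let $K$ be preserving and satisfy Assumption A1.

*Step 1: Theorem 2 applies.* Let $y_0$ be a Lebesgue point of the $L^1(\Omega)$-valued map $y\mapsto K(\cdot,y)$. Then $K(\cdot,y_0)$ is the $L^1$ limit of the log-concave densities $T1_E/|E|$, as the ball $E$ shrinks to $y_0$. It therefore agrees almost everywhere with a log-concave density, and so has an exponential moment. By symmetry, so does $Y_{y_0}$.

Alternative (a) of Theorem 2 contradicts injectivity, so (b) holds. Suppose that $Be=0$ for some $e\ne0$. By (b) and continuity in $\theta$, the law of $Y_x$ is constant along $e$. (The case $B=0$ falls under (a), by the proof of Theorem 2.) Then $\langle T\partial_e\psi,\varphi\rangle=\langle\partial_e\psi,T\varphi\rangle=0$ for all test functions, again contradicting injectivity. Thus $B$ is invertible.

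*Step 2: $B^2$ is scalar.* Put $D=(B^\top)^{-1}\nabla$. By (b), $Te^{i\omega\cdot y}$ is a function of $\omega\cdot Bx$, so it is annihilated by $\omega_jD_i-\omega_iD_j$. Fourier inversion gives, in the sense of distributions,
$$D_iT\partial_j\varphi=D_jT\partial_i\varphi,\qquad\varphi\in C_c^\infty(\Omega).\tag{5.4}$$
Hence the matrix $S(\psi,\varphi)=(\langle D_i\psi,T\partial_j\varphi\rangle)_{ij}$ is symmetric for all test functions. Symmetry of $K$ gives $S(\psi,\varphi)B=B^\top S(\varphi,\psi)$. Therefore $S(\psi,\varphi)B^2=B^\top S(\varphi,\psi)B$ is also symmetric.

Suppose that $B^2$ is not scalar. Then the symmetric matrices $S$ for which $SB^2$ is symmetric form a proper subspace. Indeed, $uu^\top$ is not among them unless $u$ is an eigenvector of $(B^2)^\top$. So there is a nonzero symmetric matrix $\Gamma$ with $\sum_{i,j}\Gamma_{ij}D_iT\partial_j\varphi=0$ for all $\varphi$. By (5.4),
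$$D_kT\Big(\sum_{i,j}\Gamma_{ij}\partial_i\partial_j\varphi\Big)=\sum_{i,j}\Gamma_{ij}D_iT\partial_j(\partial_k\varphi)=0 .$$
Thus $T$ maps an infinite-dimensional space of test functions into the constants. This contradicts injectivity.

We now replace $T$ by $T^4$. Its kernel is preserving, symmetric, and normalized. The first paragraph of Step 1 and Theorem 2 i) therefore apply to it. The new $T$ is a positive semidefinite contraction on $L^2$, and it maps functions of $v\cdot y$ to functions of $v\cdot x$. By Lemma 2,
$$m(x)=\lambda x+b,\qquad\Sigma(x)=A+wx^\top+xw^\top-\kappa\,xx^\top,$$
with $\lambda>0$ and, by concavity, $\kappa\ge0$. Each $\Sigma(x)$ is positive definite, because $Y_x$ has a density.

*Step 3: bounded $\Omega$.* Choose coordinates in which the uniform law on $\Omega$ has mean zero and covariance $I$. This law is invariant under the kernel, so $b=0$ and $I=\lambda^2I+|\Omega|^{-1}\int\Sigma$. Thus $\lambda<1$.

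Fix $v\neq0$ and write $t=v\cdot x$. Then $Tt^2$ equals $(\lambda^2-\kappa)t^2$ plus an affine function of $t$, and convexity gives $0\le\lambda^2-\kappa\le\lambda^2$. If $|g''|\le2$, both functions $T^N\{t^2\pm g(t)\}$ are convex. Hence $T^Ng$ is a function of $t$ whose second derivative is bounded by $2\lambda^{2N}$. It is therefore within $O(\lambda^{2N})$ of an affine function of $t$.

For $e\perp v$, the function $e\cdot x$ is orthogonal to $1$ and to $t$. Therefore
$$\lambda^N\langle g,e\cdot x\rangle=\langle T^Ng,e\cdot x\rangle=O(\lambda^{2N}),$$
and so $\langle g,e\cdot x\rangle=0$.

We finish as in Eaton (1986). Taking $g$ to be a multiple of an exponential shows that the gradient of $\theta\mapsto\int_\Omega e^{\theta\cdot x}dx$ is parallel to $\theta$. This function is thus radial, and $\Omega$ is a ball.

*Step 4: unbounded $\Omega$ forces $\kappa=0$ and $\lambda=1$.* Now $\Omega$ contains a ray and has infinite volume. Positivity of $\Sigma$ along the ray gives $\kappa=0$, so $E|Y_x-\lambda x|^2=O(1+|x|)$.

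Take $0\in\Omega$ and put $V(R)=|\Omega\cap\{|x|\le R\}|$. By convexity, $V(R/s)\ge s^{-d}V(R)$ for $s\ge1$. The sets $\{|y|\le|x|\le R\}$ and $\{|x|\le|y|\le R\}$ have equal mass under $K(x,y)\,dx\,dy$. For large $R$, their total mass is at least
$$\int_{|x|\le R/(2+2\lambda)}P(|Y_x|\le R)\,dx\ge cV(R).$$
If $\lambda>1$, then $P(|Y_x|\le|x|)\to0$ as $|x|\to\infty$, so the first set has mass $o\{V(R)\}$. If $\lambda<1$, the same is true of the second set. Hence $\lambda=1$.

*Step 5: the case $w=0$.* Here $\Sigma=A$. With $\chi(x)=(1-|x|/R)_+$, symmetry gives
$$0=\iint(y-x)\chi(x)\chi(y)K(x,y)\,dx\,dy=b\int_\Omega\chi^2+O\{V(R)/R\}.$$
Since $\int\chi^2\ge cV(R)$, we obtain $b=0$.

Suppose that $\Omega$ has a boundary point $z$, with outer normal $\nu$. The variable $W=\nu\cdot(z-Y_x)$ is nonnegative. As $x\to z$, its mean tends to zero and its third moment stays bounded. Thus
$$\nu^\top A\nu\le EW^2\le(EW\cdot EW^3)^{1/2}\to0,$$
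which is impossible. So $\Omega=\mathbb R^d$.

*Step 6: the case $w\ne0$.* Choose linear coordinates in which $w$ is the last basis vector. The $2\times2$ minors of $\Sigma$ give $(A_{id}+x_i)^2\le A_{ii}(A_{dd}+2x_d)$ for $i<d$. So $\Omega$ lies in a paraboloid, and its rays point in the direction $w$. Hence $\Omega=\{x_d>\phi(\bar x)\}$ for a convex function $\phi$ with values in $(-\infty,\infty]$.

Fix $p\in\mathbb R^{d-1}$, and put $v=(-p,1)$ and $t=v\cdot x$. The caps $\Omega\cap\{t\le R\}$ are bounded. The sections
$$\Omega_t=\{\bar x:\phi(\bar x)-p\cdot\bar x<t\}$$
have diameter $O(\sqrt t)$ for large $t$. Because $0\in\Omega$, they satisfy $\Omega_t\subset\Omega_{t'}\subset(t'/t)\Omega_t$ for $0<t<t'$. Their centroids $\gamma(t)$ therefore obey
$$|\gamma(t')-\gamma(t)|\le C(t'-t)/\sqrt{t'},\qquad1\le t<t'.\tag{5.5}$$
We show that $\gamma$ is constant, using three facts.

First, $T$ commutes with averaging over sections. Let $q$ be a polynomial, and let $\mathcal Eq$ be its section average, viewed as a function of $t$. For bounded $g(t)$ supported on a cap, $Tg$ is a function of $t$, so
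$$\langle g,Tq\rangle=\langle Tg,q\rangle=\langle Tg,\mathcal Eq\rangle=\langle g,T\mathcal Eq\rangle .$$
These integrals converge absolutely, because the moments of $Y_x$ are bounded on caps. Hence
$$\mathcal ETq=T\mathcal Eq\quad\text{almost everywhere}.\tag{5.6}$$
Taking $q=\bar x$ gives $T\gamma=\gamma+\bar b$.

Second, $T$ does not increase the Lipschitz constant of a function of $t$. The probability $P(v\cdot Y_x>r)$ is a log-concave function of $t$, bounded by one. By Chebyshev's inequality, it tends to one as $t\to\infty$. It is therefore nondecreasing, so $T$ preserves monotonicity in $t$. For an $L$-Lipschitz function $g$, apply this to $Lt\pm g(t)$, and use $Tt=t+v\cdot b$.

Third, $T^N1_E\to0$ in $L^2$ for every cap $E$. By the spectral theorem, the limit $u$ exists and satisfies $Tu=u$. It has a log-concave version, and $\iint\{u(x)-u(y)\}^2K(x,y)\,dx\,dy=0$. If $u\ne0$, some superlevel set of $u$ is thus a convex invariant set of finite positive volume. This set is bounded, and the uniform law on it is invariant. That is impossible, because $m(x)=x+b$ and $\Sigma(x)$ is positive definite, so one step of the kernel strictly increases the covariance.

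Now write $\gamma=\gamma_1+\gamma_2$, where $\gamma_2(t)=\gamma\{\max(t,R)\}$. The function $\gamma_1$ is bounded and supported on a cap. By (5.5), $\gamma_2$ has Lipschitz constant at most $C/\sqrt R$. Along a subsequence of $N$, for almost all $t$ and $t'$,
$$|\gamma(t')-\gamma(t)|=|T^N\gamma(t')-T^N\gamma(t)|\le C|t'-t|/\sqrt R+o(1).$$
Letting $R\to\infty$ shows that $\gamma$ is constant, and then $\bar b=0$.

To identify this constant, take $q=t\bar x$. We have
$$Tq=(t+v\cdot b)\bar x+\overline{Av}+\bar x,\qquad T\mathcal Eq=(t+v\cdot b)\gamma .$$
By (5.6), $\gamma=-\overline{Av}$, which is affine in $p$. On the other hand, since every section has centroid $\gamma$,
$$\gamma=\nabla_p\log\int_\Omega e^{-t}dx=\nabla_p\log\int e^{p\cdot\bar x-\phi(\bar x)}d\bar x .$$
So $e^{-\phi}$ is a multiple of a Gaussian density, and $\Omega$ is a paraboloid. ∎

### 5.4 Proof of Theorem 4

Translate $\Omega$ so that it contains $\{|x|\le r\}$, and let $R_0$ be its diameter.

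**Lemma 3.** *Let $g$ be log-concave on $\Omega$, and let $c>0$.*

*i) For each compact $J\subset\Omega$, there is $\eta_J>0$, independent of $g$ and $c$, such that $|\{g<c\}|<\eta_J$ implies $g\ge c$ on $J$.*

*ii) If $g\ge c$ on $\{|x|\le r\}$, and $g(x_0)\le M$ for some $|x_0|\le r/2$, then $g\le M(M/c)^{2R_0/r}$ on $\Omega$.*

*Proof.* If the convex set $\{g\ge c\}$ misses a point of $J$, it misses half of a ball of fixed radius about that point. This proves i). For ii), extend the segment from $x$ to $x_0$ by a length $r/2$, and apply log-concavity along it. ∎

Markov's inequality and Lemma 3 show that, for small $\delta=\delta(K)$,
$$\sup_J|T1-1|\le C_J\,\delta\qquad\text{for each compact }J\subset\Omega.\tag{5.7}$$

*Step 1: a bandwidth for $K$.* Define $h=h(K)$ by $\int e^{|y|/h}K(0,y)\,dy=2$. By (5.7), $h$ exists and is bounded when $\delta$ is small. Put $s=\max(h,\delta)$. For $|\theta|\le1$, the function
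$$M(x,\theta)=\int e^{\theta\cdot(y-x)/s}K(x,y)\,dy$$
is log-concave in $x$. By Jensen's inequality,
$$M(x,\theta)\ge T1(x)\exp\Big\{-\frac{|\mu(x)|}{s\,T1(x)}\Big\}.\tag{5.8}$$
Markov's inequality and Lemma 3 i) give $M\ge c$ on $\{|x|\le r\}$. Since $M(0,\theta)\le2$, Lemma 3 ii) gives $M\le C$ on $\Omega$. Summing over the signed coordinate directions, we obtain
$$\sup_{x\in\Omega}\int e^{|y-x|/(s\sqrt d)}K(x,y)\,dy\le C.\tag{5.9}$$

It remains to prove that $h\le C\delta$ for small $\delta$. Suppose instead that there are preserving kernels $K_n$ with $\delta_n\to0$ and $\delta_n/h_n\to0$. We show that $\Omega$ is then an ellipsoid.

*Step 2: rescaled limits.* Let $k_{n,x}$ be the image of $K_n(x,y)\,dy$ under $y\mapsto(y-x)/h_n$. Its Laplace transform is $M_n(x,\cdot)$. The right side of (5.8) tends to one in measure. By Lemma 3 i), $\liminf M_n\ge1$ locally uniformly in $x$.

The functions $\log M_n$ are concave in $x$, convex in $\theta$, and locally bounded. A subsequence therefore converges locally uniformly on $\Omega\times\{|\theta|<1\}$. The limit $\Psi$ satisfies $\Psi\ge0$ and $\Psi(x,0)=0$.

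Thus $\Psi(x,\cdot)$ is the cumulant generating function of a probability measure $k_x$ with mean zero. Moreover, $k_{n,x_n}\to k_x$ weakly whenever $x_n\to x\in\Omega$. Let $a(x)$ be the covariance of $k_x$. As in Theorem 2, each $v^\top a(x)v$ is concave.

*Step 3: $a$ is not identically zero.* Suppose that it is. Then there are $\ell_n=o(h_n)$ such that, for all $|x|\le r$ and large $n$, the measure $K_n(x,y)\,dy$ gives mass at least $3/4$ to $\{|y-x|<\ell_n\}$, and at most $1/4$ to its complement.

For a unit vector $v$ and $\ell_n\le\tau\le r/2$, the function
$$g(t)=\int_{v\cdot y\ge\tau}K_n(tv,y)\,dy$$
is log-concave, with $g(\tau-\ell_n)\le1/4$ and $g(\tau+\ell_n)\ge3/4$. Therefore
$$g(0)\le\tfrac14\,3^{-(\tau-\ell_n)/(2\ell_n)}\le e^{-\tau/(2\ell_n)}.$$
For $r/2<\tau\le R_0$, use the bound at $r/2$, and for $\tau<\ell_n$, use the total mass. This yields
$$\int_{|y|\ge\tau}K_n(0,y)\,dy\le Ce^{-c\tau/\ell_n}\qquad\text{for all }\tau\ge0 .$$
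Since $\ell_n/h_n\to0$, we get $\int e^{|y|/h_n}K_n(0,y)\,dy\to1$. This contradicts the definition of $h_n$.

By Fatou's lemma, $\liminf\delta_n/h_n^2\ge\int\operatorname{tr}a>0$. In particular, $h_n\to0$.

*Step 4: the form of $a$.* Fix a unit vector $v$ and a nonempty section $S=\{x\in\Omega:v\cdot x=\tau\}$. Apply $T_n$ to $\exp\{-\epsilon(v\cdot y-\tau)_+/h_n\}$, and evaluate at $x+h_ntv$. In the limit, $\int e^{-\epsilon(t+v\cdot u)_+}k_x(du)$ is log-concave in $(x,t)\in S\times\mathbb R$. Letting $\epsilon\to0$ shows that
$$F(x,t)=\int(t+v\cdot u)_+\,k_x(du)$$
is jointly convex.

Since $k_x$ has mean zero, $\int\{F(x,t)-t_+\}\,dt=v^\top a(x)v/2$, which is concave in $x$. Hence $F(\cdot,t)$ is affine on $S$ for every $t$. By Lemma 1, its slope does not depend on $t$. The slope is zero, because $F\to0$ as $t\to-\infty$.

Thus the law of $v\cdot u$ under $k_x$ is constant on $S$. By Lemma 2, $a$ has the form (5.3), with $\kappa\ge0$. We extend $a$ to $\mathbb R^d$ by that formula.

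*Step 5: the boundary condition.* Use polar coordinates $x=sz$, with $z\in\partial\Omega$, so that $dx=s^{d-1}ds\,\sigma(dz)$. The measure $\sigma$ has full support. Put $\epsilon_n=\sqrt{\delta_nh_n}$. Averaging over $s$ gives $s_n\in(1-\epsilon_n,1)$ with
$$\int|T_n1(s_nz)-1|\,\sigma(dz)\le C\delta_n/\epsilon_n\to0 .$$
Along a subsequence, $T_n1(s_nz)\to1$ for a dense set of boundary points $z$.

Fix such a point, with outer normal $\nu$, and put $z_n=s_nz$. By (5.9), a further subsequence of $k_{n,z_n}$ converges to a probability measure $k_*$ with finite moments. Since $|z_n-z|=o(h_n)$, the measure $k_*$ is supported on $\{\nu\cdot u\le0\}$.

Let $v$ be a unit vector such that $v\cdot x=v\cdot z$ for some $x\in\Omega$. These vectors form a nonempty open subset of the sphere, because $d\ge2$. Put $x_n=x+z_n-z$. For $g(t)=1/\{1+e^{\beta(t-t_0)}\}$, let
$$g_n(y)=g\{v\cdot(y-z_n)/h_n\}.$$
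This function is log-concave, so
$$T_ng_n(z_n)\,T_ng_n(x_n)\le\big[T_ng_n\{(x_n+z_n)/2\}\big]^2 .$$
The points $x$ and $(x+z)/2$ lie in the same section. Passing to the limit and using Step 4, we obtain
$$\int g(v\cdot u)\,k_*(du)\le\int g(v\cdot u)\,k_x(du).$$
The same inequality holds for $1-g$, which has the same form, so equality holds. Letting $\beta\to\infty$ shows that $v\cdot u$ has the same law under $k_*$ and $k_x$.

This holds for an open set of $v$, and $v^\top a(x)v=v^\top a(z)v$. Hence $k_*$ has mean zero and covariance $a(z)$. A centered law on $\{\nu\cdot u\le0\}$ is concentrated on $\{\nu\cdot u=0\}$. Therefore
$$\nu^\top a(z)\nu=0\qquad\text{for a dense set of }z\in\partial\Omega.\tag{5.10}$$

*Step 6: $\Omega$ is an ellipsoid.* Suppose first that $\kappa=0$. Let $p=w$ if $w\ne0$. Otherwise, let $p$ be an eigenvector of $A$ with positive eigenvalue. The boundary points $z=x+tp$, with $x\in\Omega$ and $t>0$, form a nonempty relatively open subset of $\partial\Omega$. At these points, $\nu\cdot p>0$.

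If $w\ne0$, then $a(z)=a(x)+2tww^\top$, and if $w=0$, then $a(z)=A$. In both cases $\nu^\top a(z)\nu>0$, which contradicts (5.10).

So $\kappa>0$, and $a(x)=\kappa\{A_1-(x-x_*)(x-x_*)^\top\}$ for some $A_1$ and $x_*$. Since $a$ is positive semidefinite on the open set $\Omega$, the matrix $A_1$ is positive definite and
$$\Omega\subset E=\{x:(x-x_*)^\top A_1^{-1}(x-x_*)<1\}.$$
The matrix $a$ is positive definite on $E$, so (5.10) gives $\partial\Omega\subset\partial E$. Hence $\Omega=E$. This proves part i).

*Part ii).* By passing to subsequences, it suffices to treat a deterministic sequence with $\hat f_n\to f$ in $L^1$ and almost everywhere. By Lemma 3 i), $\hat f_n$ is eventually bounded away from zero on each compact set.

We use two facts from Rockafellar (1970, Theorems 10.8 and 24.5). Finite concave functions that converge on a dense subset of an open convex set converge locally uniformly. If the limit is continuously differentiable, their supergradients also converge locally uniformly.

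Apply these facts to $\log\hat f_n$, and put $e_n=\hat f_n-f$. Let $J$ be compact, and let $J'\subset\Omega$ be a compact convex neighborhood of it. Both $\sup_{J'}|e_n|$ and the Lipschitz constant $L_n$ of $e_n$ on $J'$ tend to zero. By Lemma 3 ii), $\|e_n\|_\infty$ is bounded. For $x\in J$,
$$|T_ne_n(x)-e_n(x)|\le|T_n1(x)-1|\,|e_n(x)|+L_n\int|y-x|K_n(x,y)\,dy+2\|e_n\|_\infty\int_{\Omega\setminus J'}K_n(x,y)\,dy .$$
By (5.7) and part i), the three terms are $o(\delta_n)$, $o(\delta_n)$, and $O(e^{-c/\delta_n})$, uniformly on $J$. ∎
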